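# One-Pass Estimation of Density Differences with Dimension-Free Robustness to Huber Contamination in Every Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $L_1$-distance between two distributions can be estimated by modeling either the difference or the ratio of their densities. Kanamori and Sugiyama argued from influence functions that the first approach is more robust. We study this question for models with many parameters. For every $k$-dimensional linear model of the density difference, we construct a one-pass estimator with $L_1$-error $O(\sqrt{k/n}+\sqrt\varepsilon)$ under Huber contamination of rate $\varepsilon$. The constant is universal, $\varepsilon$ need not be known, and the two densities are restricted only through their difference. Given a well-conditioned sampler for the basis functions, the estimator runs in polynomial time, and a higher-order method estimates the distance with the optimal bias $O(\varepsilon)$ in polynomial time for each fixed $\varepsilon$. In a Gaussian model, efficient statistical query algorithms cannot improve on $\sqrt\varepsilon$ at sample size $k^{2-\kappa}$, for any $\kappa>0$. In contrast, there are linear models of any increasing transform of the density ratio in which such algorithms break down at every fixed contamination rate, even when the true ratio is bounded.

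**Keywords:** density difference; density ratio; $L_1$-distance; robustness; Lewis weights; statistical queries

## 1. Introduction

Two densities $p$ and $q$ may be complicated even though they are related in a simple way. Direct methods exploit this by modeling only the difference $p-q$ [1] or the ratio $p/q$ [2]. Both kinds of model yield estimators of the $L_1$-distance. Kanamori and Sugiyama [3] compared them through the influence functions of Bregman score estimators. They concluded that the difference is more robust, and they attributed this to the unboundedness of the ratio.

An influence function describes one estimator under infinitesimal contamination. It leaves open what can be achieved with $k$ parameters and a fixed outlier rate $\varepsilon$. The least squares estimator of the difference can have bias of order $\varepsilon\sqrt k$. With unlimited computation, on the other hand, both approaches attain bias $O(\varepsilon)$. Both facts are recalled in Section 2. The remaining question is whether either approach has an *efficient* estimator whose robustness does not deteriorate with $k$.

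We answer this question positively for every linear model of the density difference. Our main result, Theorem 1, gives a one-pass estimator with error $O(\sqrt{k/n}+\sqrt\varepsilon)$. It needs only integrable basis functions and imposes no moment, tail or smoothness condition on $p$ and $q$. It runs in polynomial time when the basis can be sampled, in the sense of Assumption 1 with a polynomial condition number. Under the same assumption, Theorem 2 estimates the distance with error $4\varepsilon+O(1/j)$ from about $(k+1)^j$ samples. Theorem 3 shows that, for statistical query algorithms, the term $\sqrt\varepsilon$ is optimal in the worst case at subquadratic sample sizes, and that the exponent in Theorem 2 must grow. For comparison, Proposition 2 shows that general linear models of the ratio admit no such guarantees for these algorithms.

Several lines of work are related to ours. Minimum distance estimators and their relatives are robust in great generality [4–6], but they do not come with efficient algorithms for general models. Efficient versions exist for special classes, such as univariate piecewise polynomials [7]. Efficient robust estimators of means and regression coefficients [8–10] assume moment bounds on the clean distribution. Such bounds are unavailable here, because the common part of $p$ and $q$ is arbitrary. The distribution-free regression method of [11] allows outliers in the responses only. Robust ratio estimators are analyzed in [12,13] under conditions on the distributions or the outliers. To our knowledge, no efficient estimator with dimension-free bias was known for general linear models of the difference.

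The construction draws on known tools. The map $G$ below is the $L_1$ Lewis map [14], whose contraction property was used by Cohen and Peng [15]. Normalizing observations by a quadratic form goes back to Tyler [16]. Maintaining a positive definite slack matrix resembles the barrier method of [17], and the log-determinant bound for the noise is classical in stochastic regression [18]. The new ingredient is a recursion that balances the Lewis map against the observations, so that the required moment bound holds for every data sequence. The last step of Theorem 2 is the $L_1$ polynomial regression of [19]. Theorem 3 uses the hidden-direction method of [20]; see [21] for a similar barrier in regression. Proposition 2 adapts the standard argument that interpolates parity on the bulk of the cube [19,22,23], and we claim no novelty for that technique.

Section 2 formulates the problem, and Section 3 defines the estimator. Section 4 states its robustness properties. Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendices.

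## 2. Estimation of the $L_1$-Distance under Contamination

Let $p$ and $q$ be probability densities with respect to a $\sigma$-finite measure $\lambda$, and put $d_1(p,q)=\|p-q\|_1$. We observe independent samples
$$x_1,\dots,x_n\sim P,\qquad y_1,\dots,y_n\sim Q.$$
Under Huber contamination [24],
$$P=(1-\varepsilon)p\lambda+\varepsilon P_{\rm out},\qquad Q=(1-\varepsilon)q\lambda+\varepsilon Q_{\rm out},\tag{1}$$
where $P_{\rm out}$ and $Q_{\rm out}$ are arbitrary probability measures. Throughout, $|\cdot|$ is the Euclidean norm, $\preceq$ is the positive semidefinite order, and $C$ is a universal constant that may change between lines.

### 2.1. Density-Difference Approach

Let $\psi=(\psi_1,\dots,\psi_k)^\top$ consist of linearly independent elements of $L_1(\lambda)$, defined at every point. The linear model is
$$\mathcal M_{\rm diff}=\{f_\theta=\theta^\top\psi:\ \theta\in\mathbb R^k\}.$$
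This is the basic example of a scale model in [3]. It covers, for instance, two mixtures of $k$ known components that share an arbitrary unknown background.

**Example 1** (Gaussian model). Let $\varphi_k$ be the standard normal density on $\mathbb R^k$, and let $\psi(x)=x\varphi_k(x)$. Consider least squares with a fixed rotation-invariant weight $a(x)$; the estimator of [1] has $a=1$. Its population value is
$$\theta=c^{-1}\int a\psi\,d(P-Q),\qquad c=\frac1k\int a|\psi|^2dx\le\frac{\sup a|\psi|}{\sqrt k}.$$
A point mass of weight $\varepsilon$ can therefore move $f_\theta$ by order $\varepsilon\sqrt k$ in $L_1$.

### 2.2. Density-Ratio Approach

Let $h:(0,\infty)\to\mathbb R$ be strictly increasing. The linear ratio model with link $h$ assumes that $p$ and $q$ have the same support, on which
$$h(p/q)=\theta^\top\psi.\tag{2}$$
The choices $h(r)=\log r$, $h(r)=r$ and $h(r)=r/(1+r)$ give the log-linear, linear and relative ratio models.

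### 2.3. A Common Statistical Benchmark

We use the following standard fact [25, Theorems 2.6.7 and 2.14.1]. If a class of functions is bounded by $M$ and its subgraphs have VC dimension at most $D$, then averages over $N$ independent observations satisfy
$$\mathbb E\sup_g\Big|\frac1N\sum_{i=1}^Ng(z_i)-\mathbb Eg\Big|\le CM\sqrt{D/N}.\tag{3}$$

In both approaches, $\{p>q\}$ agrees on the clean support with a set of the form $\{\theta^\top\psi>c\}$. Estimate $d_1(p,q)$ by twice the largest difference of empirical probabilities over these sets. By (1) and (3), the expected error is at most
$$4\varepsilon+C\sqrt{k/n}.\tag{4}$$
This estimator requires an optimization over halfspaces.

The order $\varepsilon$ is unavoidable whenever $\mathcal M_{\rm diff}$ contains some $f$ with $\int f\,d\lambda=0$ and $\|f\|_1=2$. Indeed, for any density $w$, the pair $((1-\varepsilon)w+\varepsilon f_+,(1-\varepsilon)w+\varepsilon f_-)$ is both a clean pair at distance $2\varepsilon$ and a contamination of $(w,w)$.

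## 3. Direct Estimation with Adaptive Scores

### 3.1. The Estimator

For a positive definite $k\times k$ matrix $H$, define
$$r_H=(\psi^\top H^{-1}\psi)^{1/2},\qquad v_H=\frac{\psi}{r_H},\qquad G(H)=\int\frac{\psi\psi^\top}{r_H}\,d\lambda.$$
All such quotients are set to zero where $\psi=0$. The matrix $G(H)$ is finite and positive definite. The map $G$ preserves $\preceq$ and satisfies $G(sH)=\sqrt s\,G(H)$. It is therefore a contraction, with factor $1/2$, for the complete metric
$$\min\{s\ge0:e^{-s}H\preceq H'\preceq e^sH\}.$$
Let $L$ be its unique fixed point.

Starting from $I$, iterate $H\leftarrow G(H)$ until $H/\sqrt2\preceq G(H)\preceq\sqrt2H$, and put $H_1=H/2$. Then
$$H_1\preceq G(H_1)\preceq2H_1.\tag{5}$$
For $t=1,\dots,n$, write $r_t=r_{H_t}$, $v_t=v_{H_t}$ and $G_t=G(H_t)$, and update
$$\begin{aligned}A_t&=v_t(x_t)v_t(x_t)^\top+v_t(y_t)v_t(y_t)^\top,\\ H_{t+1}&=\frac k{k+1}\Big(H_t+G_t-\frac14A_t\Big).\end{aligned}\tag{6}$$
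Since $v_t^\top H_t^{-1}v_t\le1$, we have $A_t\preceq2H_t$, so $H_{t+1}$ is positive definite. With $\gamma_t=k+t-1$ and $V_t=\sum_{s\le t}\gamma_sG_s$, the estimator is
$$\hat\theta=V_n^{-1}\sum_{t=1}^n\gamma_t\{v_t(x_t)-v_t(y_t)\},\qquad\hat f=f_{\hat\theta}.\tag{7}$$

Equivalently, $\hat f$ minimizes
$$\sum_{t=1}^n\gamma_t\Big\{\int\frac{f^2}{r_t}\,d\lambda-\frac{2f(x_t)}{r_t(x_t)}+\frac{2f(y_t)}{r_t(y_t)}\Big\}$$
over the model. Each summand is a quadratic Bregman score whose base measure $\lambda/r_t$ is chosen from the earlier observations.

The matrix $H_t$ acts as a budget. It gains the curvature $G_t$ of the score and loses the squared influence $A_t$ of the observations. Because the budget stays positive, the data can never exert much more influence in any direction than the curvature absorbs.

### 3.2. Invariance

A smooth one-to-one change of variables multiplies both $\psi$ and $r_H$ by the absolute Jacobian. It leaves $G(H)$ and the observed values of $v_H$ unchanged. Hence $\hat\theta$ is invariant under every such transformation, as is the $L_1$-distance itself. The invariance established in [3] for density-power and pseudo-spherical scores is affine.

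### 3.3. Computation

Each step takes $O(k^3)$ operations and one evaluation of $G$. The integrals involve only the known basis, and Monte Carlo integration suffices under the following form of access.

**Assumption 1.** *We can evaluate $\psi$, and we can evaluate and sample from a probability density $w$, where*
$$|\theta|\le\|f_\theta\|_1\ \text{ for all }\theta,\qquad|\psi(x)|\le Kw(x)\ \text{ for all }x,$$
*for a known number $K$.*

The first inequality is a normalization, and $K\ge1$ is a condition number. Every linear model has a basis and a density satisfying both inequalities with $K=k$. Indeed, in a basis with $L=I$, we have $|\theta|^2=\int f_\theta^2/|\psi|\,d\lambda\le|\theta|\|f_\theta\|_1$ and $\int|\psi|\,d\lambda=k$, so one can take $w=|\psi|/k$. The assumption thus concerns only computational access. We count arithmetic operations, roots, evaluations and draws at unit cost.

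## 4. Robustness of the Density-Difference Approach

### 4.1. A Dimension-Free Bound

The main theorem holds for arbitrary $P$ and $Q$ and does not use Assumption 1. It is proved in Appendix A.

**Theorem 1.** *Let $n\ge2k$. Suppose that $\theta\in\mathbb R^k$ and $b\in L_2(P+Q)$ satisfy $P-Q-f_\theta\lambda=b\cdot(P+Q)$, and put $\chi^2=\int b^2\,d(P+Q)$. Then the estimator (7) satisfies*
$$\mathbb E\|\hat f-f_\theta\|_1^2\le C\Big(\frac kn+\chi^2\Big).\tag{8}$$
*In particular, under contamination (1) with $p-q\in\mathcal M_{\rm diff}$,*
$$\mathbb E\big|\|\hat f\|_1-d_1(p,q)\big|\le\mathbb E\|\hat f-(p-q)\|_1\le C\Big(\sqrt{\frac kn}+\sqrt\varepsilon\Big).\tag{9}$$

Thus $O(k)$ samples give any prescribed constant accuracy in the presence of a sufficiently small constant fraction of outliers. That fraction does not depend on the model. The term $\sqrt{k/n}$ is already the minimax rate for uncontaminated histograms.

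The theorem also covers misspecification. If $P$ and $Q$ have densities $p$ and $q$, then $\|p-q-f_\theta\|_1\le\sqrt2\chi$, and (8) gives
$$\mathbb E\|\hat f-(p-q)\|_1^2\le C\Big\{\frac kn+\inf_\theta\int\frac{(p-q-f_\theta)^2}{p+q}\,d\lambda\Big\}.$$
Here $0/0=0$, and a positive number divided by zero is infinite. The estimator competes with least squares weighted by $1/(p+q)$, although $p+q$ is unrestricted and cannot be estimated at any uniform rate.

The next result, proved in Appendix B, removes the exact integrals.

**Proposition 1.** *Under Assumption 1, draw $z_1,\dots,z_N$ from $w$, where $N=\lceil C(Kkn)^2\rceil$. Replace $\lambda$ by $\lambda_N=N^{-1}\sum_i\delta_{z_i}/w(z_i)$ when computing $G$ and the distance estimate. For each fixed instance of Theorem 1, with probability at least $0.99$ over these draws, the error bounds in (8) and (9) hold conditionally on the draws, with a larger universal constant. The running time is polynomial in $k$, $n$ and $K$.*

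### 4.2. Attaining the Optimal Bias

With more samples, a recursion of the same kind controls higher moments, and the bias in (4) becomes attainable. The algorithm and its analysis are in Appendix C.

**Theorem 2.** *Suppose that Assumption 1 holds. For every integer $j\ge1$, there is an estimator $\hat d$ that uses*
$$n\le Cj^2(k+1)^j\log(2kK)$$
*pairs of observations and has the following property. Under contamination (1) with $p-q\in\mathcal M_{\rm diff}$, with probability at least $0.9$,*
$$|\hat d-d_1(p,q)|\le4\varepsilon+C/j.$$
*It is computed by a number of operations polynomial in $n$ and $K$, and one linear program of size polynomial in $n$.*

Taking $j=\lceil1/\varepsilon\rceil$ gives error $O(\varepsilon)$, in time polynomial in $k$ and $K$ for each fixed $\varepsilon$.

## 5. Limits of Efficient Estimation

Represent the data by a labeled point $(x,\sigma)$. The label $\sigma=\pm1$ is uniform, and $x$ follows $P$ if $\sigma=1$ and $Q$ otherwise. A *statistical query (SQ) algorithm with sample size $n$* adaptively asks for means of $[0,1]$-valued functions of $(x,\sigma)$. A mean $\mu$ is returned with an arbitrary error of at most $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$. This is the oracle ${\rm VSTAT}(n)$ of [26]. An algorithm has *accuracy $\delta$* if, on every instance, it estimates $d_1(p,q)$ with error less than $\delta$ with probability at least $2/3$. Both results below are proved in Appendix D.

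### 5.1. Density-Difference Approach

**Theorem 3.** *For each integer $j\ge1$, there are $c_j,\varepsilon_j>0$ with the following property. Fix $\varepsilon\in(0,\varepsilon_j)$ and $\kappa\in(0,1)$, and consider the model of Example 1 under contamination (1). For all sufficiently large $k$, every SQ algorithm with sample size $n\le k^{j+1-\kappa}$ and accuracy $c_j\varepsilon^{1-1/(2j)}$ makes at least $\exp(k^{\kappa/(2j+2)}/6)$ queries.*

For $j=1$, this matches the term $\sqrt\varepsilon$ in (9), which dominates once $n\ge k/\varepsilon$. Letting $j$ grow shows that efficient SQ algorithms cannot attain accuracy $O(\varepsilon)$ with a sample-size exponent independent of $\varepsilon$.

### 5.2. Density-Ratio Approach

**Proposition 2.** *Fix a link $h$, a number $\beta\in(0,1)$ and $\varepsilon\in(0,\beta/2)$. Let $\psi$ list the multilinear monomials of degree at most $\lceil\sqrt{2d\log(4/\varepsilon)}\rceil$ on $\{0,1\}^d$, so that $k=\exp(O(\sqrt d\log d))$. Consider model (2) under contamination (1), restricted to pairs for which $p/q$ and $q/p$ are at most $(1+\beta)/\{(1-\beta)(1-\varepsilon)\}$ on the support.*

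*Every SQ algorithm with sample size $n$ and accuracy $\beta-2\varepsilon$ makes at least $(2^d-1)/(12n)$ queries. Moreover, any estimator with this accuracy and running time polynomial in $k$ would distinguish parities with noise rate $(1-\beta)/2$ from random labels in time $\exp(O(\sqrt d\log d))$.*

Hence the sample size and the number of queries cannot both be polynomial in $k$. For comparison, the algorithm of [27] for noisy parities takes time $2^{O(d/\log d)}$. When $\beta$ is near one and $\varepsilon$ is small, the excluded accuracy is nearly that of the constant estimate $1$.

The true ratios in this proposition are bounded. The difficulty is that (2) places no constraint on $\theta^\top\psi$ outside the clean support, where the outliers lie. A density difference must vanish there. The proposition does not address models constrained to be bounded on the whole sample space.

## 6. Conclusions

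Every linear model of the density difference admits a one-pass estimator with dimension-free robustness to Huber contamination. With a well-conditioned sampler, it runs in polynomial time. Its bias has the best possible worst-case order for efficient SQ algorithms at subquadratic sample sizes. General linear ratio models admit no comparable SQ algorithm, although the statistical bound (4) holds for both approaches. In this computational sense, the preference for differences expressed in [3] extends to high dimensions.

Two questions remain open. Our bound uses the fact that outliers are added, and it gives no dimension-free guarantee against selective deletion of clean observations. We also do not know whether error $\varepsilon^{1-\kappa}$ is attainable in every linear model in time polynomial in $k$, $K$ and $1/\varepsilon$, for each fixed $\kappa>0$.

## A. Proof of Theorem 1

### A.1. Basic Inequalities

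Condition (5) and recursion (6) are preserved by a change of basis $\psi\mapsto T\psi$, $H\mapsto THT^\top$, and $\hat f$ is unchanged. We may therefore assume $L=I$.

Put
$$Z(H)=\int r_H\,d\lambda=\operatorname{tr}(H^{-1}G(H)).$$
For $u\in\mathbb R^k$ and positive definite $H,H'$, the Cauchy–Schwarz inequality gives
$$\|f_u\|_1^2\le Z(H)\,u^\top G(H)u,\qquad Z(H')^2\le Z(H)\operatorname{tr}(H'^{-1}G(H)).\tag{10}$$
Since $G(I)=I$,
$$Z(H)=\int|H^{-1/2}\psi|\,d\lambda\ge\int\frac{\psi^\top H^{-1/2}\psi}{|\psi|}\,d\lambda=\operatorname{tr}H^{-1/2}\ge k(\det H)^{-1/(2k)}.\tag{11}$$
Taking $H'=G(H)$ in (10), and applying (11) to $H'$, we obtain
$$(\det G(H))^{1/k}\ge k/Z(H).\tag{12}$$

### A.2. A Deterministic Lemma

**Lemma 1.** *For every data sequence and every $t\ge1$,*
$$\gamma_{t+1}H_{t+1}+\frac14\sum_{s\le t}\gamma_sA_s\preceq2V_t,\qquad V_t\preceq kt(k+t)I.\tag{13}$$
*If $t\ge2k$, then also*
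$$u^\top V_tu\ge\frac{t^2}{64}\|f_u\|_1^2\ \text{ for all }u,\qquad(\det V_t)^{1/k}\ge\frac{kt^2}{64}.\tag{14}$$

*Proof.* Since $\gamma_{t+1}k/(k+1)\le\gamma_t$, we have
$$\gamma_{t+1}H_{t+1}\preceq\gamma_t(H_t+G_t-A_t/4).$$
Summing and using $\gamma_1H_1\preceq\gamma_1G_1\preceq V_t$ gives the first part of (13).

By (5), the iterates of $G$ starting at $H_1$ increase to $I$, so $H_1\preceq I$. If $H_t\preceq k^2I$, then $G_t\preceq kI$, and (6) gives $H_{t+1}\preceq k^2I$. These bounds therefore hold for all $t$, and the second part of (13) follows.

For (14), we show that $Z_t=Z(H_t)$ is bounded on average after the first $k$ steps. Put
$$\ell_t=\log\det H_t,\qquad B_t=H_t-A_t/4,\qquad\tau_t=\operatorname{tr}\{(B_t+G_t)^{-1}G_t\}.$$
As $\operatorname{tr}(H_t^{-1}A_t)\le2$, we have $\det B_t\ge\frac12\det H_t$. If $\mu_i$ are the eigenvalues of $B_t^{-1}G_t$, then $\tau_t=\sum_i\mu_i/(1+\mu_i)$. Consequently $\tau_t\le k$, and
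$$\tau_t\le\sum_i\log(1+\mu_i)=\log\frac{\det(B_t+G_t)}{\det B_t}\le\ell_{t+1}-\ell_t+2.$$
The second inequality in (10) yields
$$Z_{t+1}^2\le Z_t(1+1/k)\tau_t\le Z_t(\tau_t+1).$$
Since $Z_1\le2k$ by (5), it follows that $Z_t\le2k$ for all $t$. It also follows that
$$2Z_{t+1}\le Z_t+\tau_t+1\le Z_t+\ell_{t+1}-\ell_t+3.$$
Thus the potential $F_t=\ell_t-2Z_t+3t$ satisfies
$$F_{t+1}-F_t\ge Z_t.\tag{15}$$

We have $\ell_t\le F_t+4k$, so (11) gives $Z_t\ge ke^{-2}e^{-F_t/(2k)}$. By (15),
$$e^{F_{t+1}/(2k)}\ge e^{F_t/(2k)}\Big(1+\frac{Z_t}{2k}\Big)\ge e^{F_t/(2k)}+\frac1{2e^2}.$$
After $k$ steps, this gives $F_{k+1}\ge2k\log k-6k$. On the other hand, $H_{t+1}\preceq k^2I$ gives $F_{t+1}\le2k\log k+3(t+1)$. For $t\ge2k$, summing (15) shows that
$$\sum_{s=k+1}^tZ_s\le3t+3+6k\le8t.$$
There are at least $t/2$ indices $s\in(t/2,t]$, and each has $s>k$ and $\gamma_s\ge t/2$. By Cauchy–Schwarz,
$$\sum_{s\le t}\frac{\gamma_s}{Z_s}\ge\frac t2\cdot\frac{(t/2)^2}{8t}=\frac{t^2}{64}.$$
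The first part of (14) now follows from (10). The second follows from (12) and Minkowski's determinant inequality. ∎

### A.3. The Estimation Error

Write $v_t(x_t)-v_t(y_t)=G_t\theta+\xi_t+\zeta_t$, where
$$\begin{aligned}\xi_t&=(1-b(x_t))v_t(x_t)-(1+b(y_t))v_t(y_t)-G_t\theta,\\ \zeta_t&=b(x_t)v_t(x_t)+b(y_t)v_t(y_t).\end{aligned}$$
The function $v_t$ and the matrix $V_t$ depend only on the observations before time $t$. Moreover, $(1-b)P-(1+b)Q=f_\theta\lambda$ and $\int v_tf_\theta\,d\lambda=G_t\theta$. Hence $\xi_t$ is a martingale difference. It is square integrable because $|v_t|\le k$.

Put $S_t=\sum_{s\le t}\gamma_s\xi_s$ and $R=\sum_{t\le n}\gamma_t\zeta_t$. Then $\hat\theta-\theta=V_n^{-1}(S_n+R)$, and (14) gives
$$\|\hat f-f_\theta\|_1^2\le\frac{128}{n^2}\big(S_n^\top V_n^{-1}S_n+R^\top V_n^{-1}R\big).\tag{16}$$

**The bias.** By Cauchy–Schwarz and (13), every $u$ satisfies
$$(u^\top R)^2\le8\,u^\top V_nu\sum_t\gamma_t\{b(x_t)^2+b(y_t)^2\}.$$
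Since $\sum_t\gamma_t\le3n^2/2$,
$$\mathbb ER^\top V_n^{-1}R\le12n^2\chi^2.\tag{17}$$

**The noise.** The matrices $V_t$ are predictable and increasing. Expanding $S_t^\top V_t^{-1}S_t$ successively therefore gives
$$\mathbb ES_n^\top V_n^{-1}S_n\le\sum_t\gamma_t^2\,\mathbb E\xi_t^\top V_t^{-1}\xi_t.$$
By (13), $\gamma_tv_t^\top V_t^{-1}v_t\le8$ at both $x_t$ and $y_t$. In particular, $m_t=\gamma_t\operatorname{tr}(V_t^{-1}A_t)\le16$. The vector $\xi_t$ is a sum of two conditionally independent centered vectors. Bounding their variances by second moments, and using $(1\pm b)^2\le2+2b^2$, we get
$$\mathbb ES_n^\top V_n^{-1}S_n\le2\,\mathbb E\sum_t\gamma_tm_t+24n^2\chi^2.\tag{18}$$

The terms with $t\le2k$ contribute at most $96k^2\le48kn$ to $\sum_t\gamma_tm_t$. For the others, put $W_t=V_t+\sum_{s\le t}\gamma_sA_s$ and $D_t=\log\det W_t$. Since $V_t\preceq W_t\preceq9V_t$,
$$m_t\le9\operatorname{tr}\{W_t^{-1}(W_t-W_{t-1})\}\le9(D_t-D_{t-1}).$$
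For $2k\le t\le n$, Lemma 1 gives
$$D_n-D_t\le k\log(864n^2/t^2)\le k\{7+2\log(n/t)\}.$$
Summation by parts yields
$$\sum_{t=2k+1}^n\gamma_t(D_t-D_{t-1})=3k(D_n-D_{2k})+\sum_{t=2k+1}^{n-1}(D_n-D_t)\le20kn.$$
Here we used $7+2\log z\le7z$ for $z\ge1$, and $\sum_{t\le n}\log(n/t)\le n$. Thus $\sum_t\gamma_tm_t\le228kn$, and (16)–(18) prove (8).

**Contamination.** Under (1), take $f_\theta=(1-\varepsilon)(p-q)$. Then $b\cdot(P+Q)=\varepsilon(P_{\rm out}-Q_{\rm out})$. Hence $|b|\le1$ and $\chi^2\le\int|b|\,d(P+Q)\le2\varepsilon$. Since $\|f_\theta-(p-q)\|_1\le2\varepsilon$, inequality (9) follows. ∎

## B. Proof of Proposition 1

Define
$$\eta_1=\sup_{|u|=1}\Big|\int|f_u|\,d(\lambda_N-\lambda)\Big|,\qquad\eta_2=\sup_{H\succ0,\ u^\top Hu=1}\Big|\int(u^\top v_H)f_\theta\,d(\lambda_N-\lambda)\Big|.$$
After division by $w$, the integrands are bounded by $K$ and $K\|f_\theta\|_1$, respectively. Membership of a given point in a subgraph is decided by a bounded number of inequalities that are affine in $(u,uu^\top,H^{-1})$. Both classes therefore have VC dimension $O(k^2)$. By (3) and Markov's inequality, with probability at least $0.99$,
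$$\eta_1\le1/n,\qquad\eta_2\le\|f_\theta\|_1/n.$$

Condition on such draws. The norms of $L_1(\lambda)$ and $L_1(\lambda_N)$ then agree on the model up to relative error $1/n$. Lemma 1 applies to $\lambda_N$, and (16) holds with a larger constant.

In Section A.3, center $\xi_t$ by the true mean $\int v_tf_\theta\,d\lambda$. This leaves one additional term,
$$R'=\sum_t\gamma_t\int v_tf_\theta\,d(\lambda-\lambda_N).$$
As $\gamma_tH_t\preceq2V_n$, we have $|u^\top R'|\le\eta_2(u^\top V_nu)^{1/2}\sum_t\sqrt{2\gamma_t}$. Using $\|f_\theta\|_1\le2+\sqrt2\chi$, we obtain
$$R'^\top V_n^{-1}R'\le3n^3\eta_2^2\le3n(8+4\chi^2).$$
This term is absorbed into (8). Computing the norm of $\hat f$ with $\lambda_N$ adds an error of at most $\|\hat f\|_1/n$, which is absorbed into (9).

Finally, Assumption 1 and (10) give $I/(4K)\preceq G(I)\preceq KI$ for $\lambda_N$, in the original basis. The initialization thus takes $O(\log\log(16K))$ iterations. Each evaluation of $G$ takes $O(Nk^2+k^3)$ operations. ∎

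## C. Proof of Theorem 2

Put $f=(1-\varepsilon)(p-q)=f_\theta$ and $\rho=P+Q$. Then
$$|\theta|\le2,\qquad|f|\le2Kw,\qquad|f|\lambda\le\rho.\tag{19}$$

**Step 1: an envelope for $f$.** Let $\Psi=\psi^{\otimes j}\in\mathbb R^{k^j}$, $H_1=I$ and $N=\lceil jK\rceil$. At step $t$, put $r_t=(\Psi^\top H_t^{-1}\Psi)^{1/(2j)}$, draw fresh points $z_{t1},\dots,z_{tN}$ from $w$, and set
$$G_t=\frac1N\sum_i\frac{\Psi\Psi^\top}{r_t^{2j-1}w}(z_{ti}),\qquad A_t=\frac{\Psi\Psi^\top}{r_t^{2j}}(x_t)+\frac{\Psi\Psi^\top}{r_t^{2j}}(y_t),$$
$$H_{t+1}=H_t+G_t-A_t/4.$$
As before, $\operatorname{tr}(H_t^{-1}A_t)\le2$, so $H_t$ stays positive definite.

If $H_t\preceq a^{2j}I$, then $r_t\ge|\psi|/a$ and $G_t\preceq Ka^{2j-1}I$. By induction, $H_{t+1}\preceq(1+Kt)^{2j}I$. We can therefore choose $T\le Cj^2k^j\log(2kK)$ so that $\log\det H_{T+1}\le T$ for all data. Run $T$ steps, and let $r=r_t$ for a uniformly random $t\le T$. We claim that, with probability at least $0.98$,
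$$\int\min(r,jKw)\,d\lambda\le C,\qquad\int(f/r)^{2j}\,d\rho\le300\cdot8^{2j}.\tag{20}$$

For the first bound, put
$$J_t=\int\min(r_t,jKw)\,d\lambda,\qquad Y_t=\frac1N\sum_i\min\{(r_t/w)(z_{ti}),jK\}.$$
Since $\operatorname{tr}(H_t^{-1}G_t)\ge Y_t$, we have $\det H_{t+1}\ge\frac12(1+Y_t)\det H_t$. Hence $\sum_t\log(1+Y_t)\le2T$. Given the past, $Y_t$ has mean $J_t$ and variance at most $J_t$. If $J_t\ge8$, Chebyshev's inequality gives $Y_t\ge J_t/2$ with probability at least $1/2$. For the random index and any $J\ge8$, it follows that
$$\Pr(J_t>J)\le\frac4{\log(J/2)}.$$
This is at most $0.01$ for a universal $J$.

For the second bound, put $u_t=f/r_t$ and $M=T^{-1}\sum_t\mathbb E\int u_t^{2j}\,d\rho$. This is finite because $|u_t|\le2(1+KT)$. Evaluate the quadratic forms in $\frac14\sum_tA_t\preceq I+\sum_tG_t$ at $\theta^{\otimes j}$, and take expectations. By (19) and the inequality $|u|^{2j-1}\le u^{2j}/8+8^{2j-1}$,
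$$\frac M4\le4^j+\frac1T\sum_t\mathbb E\int|u_t|^{2j-1}|f|\,d\lambda\le4^j+\frac M8+2\cdot8^{2j-1}.$$
Thus $M\le3\cdot8^{2j}$, and Markov's inequality completes the proof of (20).

**Step 2: the linear program.** Condition on (20). Let $\mathcal G$ be the space of polynomials of degree at most $j$ in $\psi/r$. Its dimension is at most $(k+1)^j$. Define
$$\mathcal L(g)=\int|1-g|\,dP+\int|1+g|\,dQ.$$
Let $\hat{\mathcal L}$ be its empirical version on $j^2(k+1)^j$ fresh pairs. The estimator is
$$\hat d=2-\min_{g\in\mathcal G}\hat{\mathcal L}(g).$$

Write $\bar g$ for $g$ clipped to $[-1,1]$. Clipping does not increase the loss, and $2-\mathcal L(\bar g)=\int\bar g\,d(P-Q)$. By (1) and (3), with probability at least $0.99$,
$$\Big|2-\hat{\mathcal L}(\bar g)-\int\bar gf\,d\lambda\Big|\le2\varepsilon+\frac Cj\quad\text{for all }g\in\mathcal G.\tag{21}$$
In particular, $\hat d\le\|f\|_1+2\varepsilon+C/j$.

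**Step 3: a good polynomial.** The Fejér mean of degree $j$ of $\operatorname{sign}(\cos\alpha)$ has the form $\pi(\cos\alpha)$, where $\pi$ is a polynomial of degree at most $j$. The Fejér kernel is a probability density with mass at most $C/(ja)$ outside $[-a,a]$. Consequently,
$$|\pi(s)|\le1,\qquad0\le|s|-s\pi(s)\le C/j\qquad(|s|\le1).$$
The extremal property of Chebyshev polynomials gives $|\pi(s)|\le(2|s|)^j$ for $|s|>1$.

Take $g^*=\pi(f/(32r))\in\mathcal G$ and $E=\{|f|>32r\}$. By (20),
$$\int_E(1+|g^*|)\,d\rho\le2^{j+1}\int\Big(\frac f{32r}\Big)^{2j}d\rho\le600\cdot8^{-j}.\tag{22}$$
Outside $E$, we have $|f|-fg^*\le\min(Cr/j,4Kw)$. The integral of this bound is at most $C/j$ by (20). On $E$, we use $|f|-f\bar g^*\le2|f|$ together with (19) and (22). This gives
$$\int\bar g^*f\,d\lambda\ge\|f\|_1-C/j.$$
By (22) and Markov's inequality, $\hat{\mathcal L}(g^*)\le\hat{\mathcal L}(\bar g^*)+C/j$ with probability at least $0.99$. Then (21) gives $\hat d\ge\|f\|_1-2\varepsilon-C/j$. Since $0\le d_1(p,q)-\|f\|_1\le2\varepsilon$, the theorem follows. ∎

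## D. Proofs of Theorem 3 and Proposition 2

We use the following form of the correlation bound of [26].

**Lemma 2.** *Let $\mathcal D_1,\dots,\mathcal D_N$ have densities $1+B_i$ with respect to $\mathcal D_0$. Suppose that $\|B_i\|^2\le M$ and $|\langle B_i,B_l\rangle|\le\nu$ for $i\ne l$, in $L_2(\mathcal D_0)$, where $0<\nu\le1/(4n)$. An SQ algorithm with sample size $n$ that distinguishes $\mathcal D_0$ from every $\mathcal D_i$ with probability $2/3$ makes at least $N\nu/(3M)$ queries.*

*Proof.* For a query $g$, let $\mu_i$ be its mean under $\mathcal D_i$, and put $\Delta_i=|\mu_i-\mu_0|$. Suppose that $m$ indices satisfy $\Delta_i^2>2\nu\operatorname{Var}_0g$. Cauchy–Schwarz, applied to $g-\mu_0$ and the appropriately signed sum of these $B_i$, gives $2\nu m^2\le mM+m^2\nu$. Thus $m\le M/\nu$. For every other index,
$$\Delta_i^2\le\frac{\mu_0(1-\mu_0)}{2n}\le\frac{\mu_i(1-\mu_i)+\Delta_i}{2n},$$
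so $\mu_0$ is a valid answer under $\mathcal D_i$.

Let the oracle answer $\mu_0$ whenever it is valid. With $T$ queries, the run under a uniformly chosen $\mathcal D_i$ differs from the run under $\mathcal D_0$ with probability at most $TM/(N\nu)$. This must be at least $1/3$. ∎

### D.1. Proof of Theorem 3

Let $\pi_0,\dots,\pi_{2j+1}$ be the polynomials of degree at most $2j+1$ such that $\int_{-1}^1s^l\pi_i(s)\,ds=1\{i=l\}$ for $0\le l\le2j+1$. Extend them by zero outside $[-1,1]$. Each $\pi_i$ has the parity of $i$. For a function $g$ with moments $\mu_i(g)$, put
$$T_Rg(s)=\sum_{i=0}^{2j+1}\mu_i(g)R^{-i-1}\pi_i(s/R).$$
This function is supported on $[-R,R]$ and has the same moments as $g$ up to order $2j+1$. It is even when $g$ is even.

Let $c\in(0,1)$ be small, depending only on $j$. For $\varepsilon<\varepsilon_j=c^{2j}$, put $R=c\varepsilon^{-1/(2j)}>1$ and $\delta=c\varepsilon R$. Write $\varphi=\varphi_1$, let $U_R$ be the uniform density on $[-R,R]$, and define
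$$g_1=s\varphi,\qquad g_2=\delta|s|\varphi+\varepsilon U_R,$$
$$a=U_R-cR\,T_Rg_1,\qquad(1-\varepsilon)p_0=\varphi-T_1g_2+\delta(s+|s|)\varphi.$$
Since $\mu_0(g_1)=0$, we have $|T_Rg_1|\le C_j/R^2$, where $C_j$ depends only on $j$. Since $g_2$ is even, $\delta\le c$ and $\varepsilon R^{2j}=c^{2j}$, we also have $|T_1g_2|\le C_jc$. Hence $a$ and $p_0$ are nonnegative for small $c$, and $a$ integrates to one. The mixture
$$m=(1-\varepsilon)p_0+\varepsilon a=\varphi+(g_2-T_1g_2)+\delta(g_1-T_Rg_1)$$
has the moments of $\varphi$ up to order $2j+1$. In particular, $p_0$ is a probability density.

For a unit vector $e$, let $p$ have marginal $p_0$ along $e$ and independent standard normal coordinates orthogonal to $e$. Define $P_{\rm out}$ in the same way from $a$. Obtain $q$ and $Q_{\rm out}$ by the reflection $x\mapsto-x$. Then
$$p-q=\frac{2\delta}{1-\varepsilon}\,e^\top x\,\varphi_k(x)\in\mathcal M_{\rm diff},\qquad d_1(p,q)\ge\delta=c^2\varepsilon^{1-1/(2j)}.$$

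Let $\mathcal D_0$ correspond to $p=q=\varphi_k$, with outliers of the same law. Relative to $\mathcal D_0$, the labeled distribution above has density $1+B(\sigma e^\top x)$, where $B=m/\varphi-1$. The squared norm $M=\int B^2\varphi$ is finite and independent of $k$, and the Hermite coefficients of $B$ vanish up to degree $2j+1$. By Mehler's formula, the inner product for two directions $e,e'$ is at most $M|e^\top e'|^{2j+2}$ in absolute value.

Put $\alpha=\kappa/(2j+2)$. For large $k$, Hoeffding's inequality for random sign vectors gives $N=\lfloor\exp(k^\alpha/5)\rfloor$ unit vectors with pairwise $|e^\top e'|^2\le k^{\alpha-1}$. We may thus take $\nu=Mk^{-(j+1)+\kappa/2}$, which is at most $1/(4n)$ for large $k$. An algorithm with accuracy $\delta/2$ distinguishes these alternatives from $\mathcal D_0$. By Lemma 2, it makes at least $N\nu/(3M)\ge\exp(k^\alpha/6)$ queries. This proves the theorem with $c_j=c^2/2$. ∎

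### D.2. Proof of Proposition 2

Let $D=\lceil\sqrt{2d\log(4/\varepsilon)}\rceil$. For nonempty $S\subset\{1,\dots,d\}$, put $s(x)=\sum_{i\in S}x_i$ and
$$P(x)=2^{-d}\{1+\beta(-1)^{s(x)}\},\qquad Q(x)=2^{-d}\{1-\beta(-1)^{s(x)}\}.$$
By Hoeffding's inequality, the set $E=\{|s(x)-|S|/2|\le D/2\}$ has probability at least $1-\varepsilon$ under both measures. Let $p$ and $q$ be their conditional densities on $E$. Then (1) holds, the ratios satisfy the stated bound, and $d_1(p,q)\ge2\beta-4\varepsilon$.

On $E$, the function $h(p/q)$ depends only on $s(x)$, which takes at most $D+1$ values. By interpolation, it agrees there with a polynomial of degree at most $D$, so (2) holds. The uniform pair $p=q$ also satisfies (2), and an estimator with accuracy $\beta-2\varepsilon$ distinguishes it from every alternative above.

Relative to the uniform pair, the labeled distributions have $B_S=\beta\sigma(-1)^{s(x)}$. These functions are orthogonal and have norm at most one. Lemma 2, with $M=1$ and $\nu=1/(4n)$, gives the SQ bound. The labeled distributions are exactly those of parities with noise rate $(1-\beta)/2$. Splitting labeled examples by their labels produces the two samples, which proves the last assertion. ∎
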